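# Optimal Multi-Robot Control Synthesis under a Fixed Global Temporal Task: A Decidable Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies global temporal tasks by how the difficulty of optimal control synthesis grows with the number of robots. A task is a fixed negation-free LTL formula, each of whose propositions requires all robots of a subteam to be in given regions. The robots are arbitrary weighted directed transition systems that can wait at no cost. We consider prefix-suffix plans, with separate weights for the two parts, and terminating plans. For either problem, every task belongs to one of three classes, and its class is computable. In the first class the robots plan independently without loss of optimality: optimal routes are found in time linear in the number of robots and are synchronized in quadratic time. In the second class the problem is NP-complete, and in the third it is PSPACE-complete. In these two classes optimal plans can be exponentially long in the number of robots, so no sampling distribution makes tree-based synthesis efficient in the worst case. The proof rests on a structure theorem for regular languages under the order that waiting induces on words.

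## I. Introduction

Linear Temporal Logic (LTL) lets a user assign a mission to a team of robots without prescribing their individual motions. An optimal plan can then be obtained as a shortest path in the product of the robots' transition systems with an automaton for the mission [3]. This product is exponentially large in the number $N$ of robots.

Kantaros and Zavlanos [1] replace the product by randomly grown trees and prove convergence to an optimal plan. With biased sampling, their method handles products with $10^{800}$ states [2]. These guarantees do not bound the running time by a polynomial in $N$. They leave open the question behind this line of work: *for which global tasks can optimal synthesis scale with the team?*

We answer this question for negation-free formulas over *team propositions*, such as "every robot of this subteam is at the meeting point", when waiting is free. The formula is fixed. The number of robots, their workspaces, their weights, and the subteams are all part of the input. We prove that exactly three cases occur, and that it is decidable which one does.

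- **Class 0.** Each robot solves a fixed number of single-robot problems and reports their costs. These numbers determine the exact optimum of the team.
- **Class 1.** Optimal synthesis is NP-complete.
- **Class 2.** Optimal synthesis is PSPACE-complete.

Thus, unless P = NP, a task in this model has a polynomial-time optimal planner only if it decomposes completely into local problems. Class 0 contains the intermittent connectivity task of [1], for subteams of any size. Each of the three classes contains, for terminating plans, a task with a two-state Büchi automaton. The size of the automaton therefore does not predict scalability.

The closest results in planning give sufficient conditions for decoupling. Global specifications are split into local ones in [4], [5]. MT\* [6] plans each robot separately along cycles of a reduced graph and then synchronizes them. Brafman and Domshlak [7] obtain polynomial bounds when the coupling and the number of coordination points are bounded. Fabre et al. [8] avoid the latter bound by representing local plans with weighted automata, a representation we also use. To our knowledge, no earlier work characterizes the tasks that admit scalable optimal synthesis. Bounded coordination is not that characterization, since class 0 contains tasks that need arbitrarily many synchronizations.

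On the language-theoretic side, every language is, up to closure, a finite union of directed sets for the subword order; see [9]. Lemma B.1 adapts the shape of that classical decomposition. Our order does not have this property, and the main work is to determine when and how it fails. Our use of strongly connected components is related to the analysis of the factor order in [10]. The link between sparse regular languages and NP appears in [11], [12], and our reductions start from [17], [18].

Sections II and III give the background and the problems. Section IV presents the algorithm, Section V the classification, and Section VI examples. The appendices contain the proofs of the lemmas and of the structure theorem.

## II. Preliminaries

We use the standard semantics of LTL [13]. A formula over a finite set $\Xi$ is *positive* if it is built from propositions and $\mathrm{true}$ with $\wedge,\vee,\bigcirc,\mathcal U,\square,\lozenge$. Put $A=2^\Xi$. Enlarging letters of a word in $A^\omega$ preserves the satisfaction of a positive formula.

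We use four known facts. The first three are effective. An automaton is *trim* if each state lies on an accepting run.

- **(F1)** For an LTL formula $\phi$, the language $\{u\#v: uv^\omega\models\phi\}$ is regular [14].
- **(F2)** Properties of words definable in monadic second-order logic (MSO) are regular. Rational relations, that is, those computed by finite transducers, are closed under composition and inverse and preserve regularity [15].
- **(F3)** In a trim automaton, either some state has two loops with distinct labels of equal length, or the language is a finite union of sets $x_0y_1^*x_1\cdots y_k^*x_k$ and so has polynomial growth [16].
- **(F4)** Deciding whether given finite automata accept a common word is NP-hard over one letter [17] and PSPACE-hard over two [18].

Let $\Sigma$ be a finite partially ordered alphabet. A *stuttering* of a word repeats each letter one or more times.

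**Definition 2.1 (Waiting order).** For $u,v\in\Sigma^+$, write $u\preceq v$ if some stuttering of $u$ is letterwise below a stuttering of $v$ of the same length. Equivalently, there is a *matching* of $u$ to $v$. This is a sequence of pairs of positions from $(1,1)$ to $(|u|,|v|)$, each step increasing one or both coordinates by one, with $u_p\le v_q$ for every pair $(p,q)$.

Two stutterings of a word have a common stuttering. Hence matchings compose: matchings of $u'$ to $u$ and of $u$ to $v$ give a matching of $u'$ to $v$ whose pairs are linked through positions of $u$. So $\preceq$ is a preorder, and it is compatible with concatenation. We write $\equiv$ for its equivalence, so that $a\equiv aa$.

For a language $K$, let ${\uparrow}K$ be the set of words above a word of $K$. It is regular if $K$ is. Two words are *compatible in $K$* if they have a common lower bound in $K$. A nonempty language $D$ is *directed* if any two of its words are compatible in $D$. Products and upward closures of directed languages are directed.

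## III. Problem Formulation

**Definition 3.1 (Robot).** Robot $i$ is a finite directed graph with states $Q_i$, an initial state, $m_i$ transitions, and a labeling $L_i:Q_i\to A$. Each transition has two nonnegative integer weights $w_i^{\rm pre}$ and $w_i^{\rm suf}$, given in binary.

**Assumption 3.2 (Free waiting).** Every state has a self-loop whose weights are both zero.

**Definition 3.3 (Team).** The $N$ robots move synchronously and their weights add. The team state $(q_1,\dots,q_N)$ has the label $\bigcap_i L_i(q_i)$.

A robot outside the subteam of a proposition simply carries that proposition at all its states. Every formula of [1] has this form once negations are pushed to the atoms, because each literal is a condition on one robot. However, a *fixed* positive formula does not in general express the negation of a proposition about unboundedly many robots, or pairwise collision avoidance.

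A *plan* is a team path $q^0\cdots q^k(q^{k+1}\cdots q^{k+m})^\omega$ from the initial state, with $m\ge1$ and $q^{k+m}=q^k$. Its cost $J$ is the prefix weight of its first $k$ transitions plus the suffix weight of the next $m$. It is *terminating* if $m=1$. Fix a positive formula $\phi$.

**Problem 1.** Given the robots, find a plan of minimum cost that satisfies $\phi$.

**Problem 2.** Given the robots, find a terminating plan of minimum cost that satisfies $\phi$.

We write $J^*$ for the optimum, with $J^*=\infty$ if there is no such plan. The decision versions ask whether $J^*\le b$. Equal prefix and suffix weights give the cost of [1], and proportional weights give that of [2]. We optimize over all plans, so $J^*$ does not depend on a choice of automaton.

## IV. Optimal Control Synthesis without the Product

### A. Routes and Task Languages

Let $\Sigma=A\cup\{e_1,e_2,\#,\bot\}$. Order $A$ by inclusion, place $e_1$ and $e_2$ below all letters of $A$, and place $\bot$ below everything. There are no other relations. Any two letters have a meet. For $u=a_1\cdots a_n\in A^+$, put
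$$\langle u\rangle=a_1\,e_1e_2\,a_2\,e_1e_2\cdots e_1e_2\,a_n .$$
The letters $e_1,e_2$ will ensure that a robot makes at most one move per time step.

A *route* of robot $i$ is a path $\alpha$ from its initial state, followed by a closed walk $\beta$ that starts and ends at the last state of $\alpha$. Its cost is $w_i^{\rm pre}(\alpha)+w_i^{\rm suf}(\beta)$, and its *word* is $\langle L_i(\alpha)\rangle\#\langle L_i(\beta)\rangle$. Define
$$\begin{aligned}
K_2&=\{\langle u\rangle\bot:\ u\text{ ends with a letter }a,\ ua^\omega\models\phi\},\\
K_1&=K_2\cup\{\langle u\rangle\#\langle av\rangle:\ u,v\text{ both end with }a,\ uv^\omega\models\phi\}.
\end{aligned}$$
The *task language* $K$ is $K_1$ for Problem 1 and $K_2$ for Problem 2. It is regular by (F1). For a language $D$, let $c_i(D)$ be the least cost of a route of robot $i$ whose word lies in ${\uparrow}D$.

### B. Covers

**Definition 4.1 (Cover).** A *scheme* is a finite product of factors $D$ or $D^*$, not all starred, where each $D$ is regular and directed. An *instance* replaces each star by a nonnegative exponent. Instances are directed.

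A *1-cover* of $K$ is a finite set of schemes whose union has the same upward closure as $K$. A *0-cover* is a 1-cover without stars, and is thus a finite set of directed languages.

The task has *class 0* if $K$ has a 0-cover, *class 1* if $K$ has a 1-cover but no 0-cover, and *class 2* otherwise. Its classes for the two problems may differ.

### C. Construction of Optimal Plans

**Algorithm 1.** The input is the team. A 0-cover $D_1,\dots,D_k$ of $K$ is computed once from $\phi$.

1. Each robot $i$ computes $c_i(D_1),\dots,c_i(D_k)$.
2. Choose $D$ in the cover minimizing $\sum_i c_i(D)$. If no sum is finite, report infeasibility.
3. Each robot selects a route attaining $c_i(D)$.
4. Compute a common lower bound $\kappa\in K$ of the words of these routes.
5. Match $\kappa$ to each word, and let the robots move and wait as these matchings prescribe.

### D. Complexity Analysis

Constants below depend only on $\phi$. The route words of robot $i$ label the source-to-sink paths of a weighted, vertex-labeled graph $\mathcal R_i$ of size $O(|Q_i|m_i)$. It has one copy of the robot for $\alpha$ and one for each possible start of $\beta$, with additional vertices for $e_1,e_2,\#$. Dijkstra's algorithm on its product with an automaton for ${\uparrow}D$ gives $c_i(D)$. Steps 1–3 therefore take
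$$O\Big(\sum_{i=1}^N |Q_i|\,m_i\log (m_i+1)\Big)\tag{1}$$
arithmetic operations.

Let $n$ be the total length of the selected routes. If $z,z'\in{\uparrow}D$, directedness gives stutterings of $z$ and $z'$ whose letterwise meet lies in ${\uparrow}D$. Deleting repeated pairs of positions leaves an equivalent word of length at most $|z|+|z'|$. A search over pairs of positions and automaton states finds such a word in time $O(|z||z'|)$.

Merging the routes one by one thus takes time $O(n^2)$ and gives a word of length $O(n)$. One further search finds $\kappa\in K$ of length $O(n)$ below it. The matchings in Step 5 take time $O(n^2)$ in total.

## V. Correctness, Optimality, and Hardness

The three lemmas of this section are proved in Appendix A.

**Lemma 5.1 (Synchronization).** Choose one route per robot. If their words have a common lower bound in $K$, Step 5 gives a satisfying plan, terminating in the case of Problem 2, that costs at most the sum of the route costs. Conversely, the route words of any such plan have a common lower bound in $K$ whose length is linear in that of the plan.

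**Theorem 5.2 (Optimality).** For every cover of $K$,
$$J^*=\min_I\sum_{i=1}^N c_i(I),\tag{2}$$
where $I$ ranges over the instances of its schemes. In particular, Algorithm 1 is complete and optimal for tasks of class 0.

*Proof.* Each $I$ is directed and contained in ${\uparrow}K$. Routes attaining the costs $c_i(I)$ therefore have a common lower bound in $K$, and Lemma 5.1 gives $J^*\le\sum_i c_i(I)$. Conversely, the routes of an optimal plan have a common lower bound $\kappa\in K$. It lies in ${\uparrow}I$ for some instance $I$, and then $\sum_i c_i(I)\le J^*$. ∎

**Lemma 5.3 (Exponents).** Fix a scheme $S$. Every $v\in{\uparrow}S$ lies in ${\uparrow}I$ for an instance $I$ with exponents $O(|v|)$.

We now describe the obstructions to covers. A *family of degree* $d\in\{1,2\}$ is a map
$$F(\iota)=x\,y_{\iota_1}\cdots y_{\iota_n}\,z,\qquad \iota=\iota_1\cdots\iota_n\in\{1,\dots,d\}^*,$$
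with fixed words $x,y_1,\dots,y_d,z$. It is *rigid for $K$* if its members lie in $K$ and no two members with distinct indices are compatible in $K$.

**Lemma 5.4 (Pumping).** Let $F$ be a family of degree $d$. Suppose that the domains of finitely many rational relations together contain all its members. Then, for one of these relations $\rho$, there are a family $F'$ of degree $d$ and an injection $g$ such that $(F(g(\iota)),F'(\iota))\in\rho$ for all $\iota$.

In particular, passing to lower bounds shows that regular languages with the same upward closure have rigid families of the same degrees.

The next theorem is the core of the paper. It is proved in Appendix B.

**Theorem 5.5 (Structure).** Let $\Sigma$ be any finite partially ordered alphabet, let $K\subseteq\Sigma^+$ be regular, and let $j\in\{0,1\}$. Exactly one of the following holds:

1. $K$ has a $j$-cover;
2. $K$ has a rigid family of degree $j+1$.

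It is decidable which one holds, and a cover is computable when it exists.

**Theorem 5.6 (Trichotomy).** Fix a positive formula $\phi$ and one of Problems 1 and 2, under Assumption 3.2. The class of $\phi$ is computable, and the following hold.

- In class 0, the optimal cost and routes are found within the bound (1). An optimal plan takes additional time quadratic in the total route length.
- In class 1, the decision problem is NP-complete.
- In class 2, the decision problem is PSPACE-complete.

For Problem 1, hardness holds with prefix and suffix weights chosen separately from $\{0,1,2\}$. For Problem 2, it holds already for the existence of a plan.

*Proof.* Computability follows from Theorem 5.5. Class 0 is settled by Theorem 5.2 and Section IV-D.

*Membership.* An optimal plan is a shortest path in a graph whose vertices record a team state, the start of the suffix, and a state of an automaton for $K$. So some optimal plan has at most exponential length. Guessing it step by step puts the problem in PSPACE.

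In class 1, Lemmas 5.1 and 5.3 then show that (2) is attained with exponents of polynomially many bits. Guess the scheme and these exponents. It remains to compute $c_i(I)$.

Let $M_D[p,q]$ be the least weight of a path from $p$ to $q$ in $\mathcal R_i$ whose word lies in ${\uparrow}D$. A word lies in ${\uparrow}(DD')$ exactly when it splits into a word of ${\uparrow}D$ and a word of ${\uparrow}D'$, possibly sharing one position. Hence $M_{DD'}=M_DWM_{D'}$ in the min-plus semiring, where $W$ is the weight matrix of $\mathcal R_i$ with zero diagonal. Repeated squaring gives $c_i(I)$ in polynomial time. So the problem is in NP.

*Hardness.* In class $d\in\{1,2\}$, Theorem 5.5 gives a rigid family of degree $d$. Every word of $K$ has a lower bound in $K_2$ or in $K\setminus{\uparrow}K_2$. Apply Lemma 5.4 to the relations that choose such a lower bound and decode it, with one relation for each of the two parts and each choice of first and last letter. We obtain one of the following:

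- (a) a family $u_\iota$ with $\kappa_\iota=\langle u_\iota\rangle\bot\in K_2$;
- (b) a family $u_\iota\#av_\iota$ with $\kappa_\iota=\langle u_\iota\rangle\#\langle av_\iota\rangle\in K\setminus{\uparrow}K_2$.

The $\kappa_\iota$ are pairwise incompatible in $K$. All $u_\iota$ have the same first letter and the same last letter $a$. In case (b), only one of $u_\iota,v_\iota$ depends on $\iota$, since $\#$ occurs once. Replacing $x$ by $xy_1y_1$, we may assume that the varying part has at least $|\iota|+2$ letters.

Let $\mathcal A_1,\dots,\mathcal A_N$ be automata over $d$ letters with nonempty languages. For each $i$, construct a vertex-labeled graph of linear size whose source-to-sink paths spell the words $u_\iota$ with $\iota$ accepted by $\mathcal A_i$. It has one source, which is the initial state of robot $i$, and one sink $t_i$. Every vertex lies on a source-to-sink path. Give its edges the weights $(w^{\rm pre},w^{\rm suf})=(0,2)$.

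In case (b), construct a second such graph for the words $av_\iota$, and identify its source and its sink with $t_i$. Its edges have weights $(2,1)$ if they leave $t_i$, and $(2,0)$ otherwise. Finally, give every state a free self-loop. Set $b=0$ in case (a) and $b=N$ in case (b).

If all the automata accept some $\iota$, the robots can follow the corresponding word together at cost $b$. Conversely, take a satisfying plan of cost at most $b$.

In case (a), no robot moves in the suffix. The path of robot $i$ extends to one that spells some $u_{\iota_i}$ with $\iota_i$ accepted by $\mathcal A_i$. If $u$ is the team's prefix trace, then $\langle u\rangle\bot\in K_2$ lies below every $\kappa_{\iota_i}$. So the $\iota_i$ coincide. For Problem 2 only case (a) occurs, and this argument applies to every terminating plan.

In case (b), a robot that pays nothing stays in its first graph and does not move in the suffix. Its own trace contains the team's trace letterwise, so it satisfies $\phi$. This puts a word of $K_2$ below some $\kappa_\iota$, which is excluded. Hence every robot pays exactly one. It therefore ends its prefix at $t_i$ and traverses its second graph exactly once. The team's word lies below some $\kappa_{\iota_i}$ with $\iota_i$ accepted by $\mathcal A_i$, and again the $\iota_i$ coincide.

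In both cases $J^*\le b$ exactly when the automata accept a common word. Now apply (F4). ∎

**Corollary 5.7 (Limits of Sampling).** For every task of class 1 or 2 and every $N\ge2$, the corresponding problem has a feasible instance with $N$ robots, each with $O(N\log N)$ states, in which every optimal plan has at least $2^N-1$ transitions. On these instances, a planner that adds a bounded number of product transitions to its trees per iteration needs $\Omega(2^N)$ iterations to find an optimal plan, whatever its sampling distribution.

*Proof.* Use the reduction with a rigid family of degree one. Let $\mathcal A_i$ accept the lengths congruent to $-1$ modulo the $i$-th prime. The optimal cost is $b$, and every optimal plan determines a common index $1^n$ with $n\ge2^N-1$.

In case (b), each robot traverses the whole word. In case (a), a plan with fewer than $n$ transitions would stay within the prefix $xy_1^n$. Its word would then also lie below $\kappa_{1^{n+1}}$, contradicting rigidity. ∎

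## VI. Case Studies

### A. Case Study I: Meetings, Sequencing, and Surveillance

Let $\gamma$ range over conjunctions of propositions, including $\mathrm{true}$, and consider
$$\psi::=\gamma\mid\square\gamma\mid\psi\wedge\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\gamma\,\mathcal U\,\psi\mid\square\lozenge\psi .\tag{3}$$

**Proposition 6.1.** Every formula $\phi$ of the form (3) has class 0 for both problems, with a cover of size $2^{O(|\Xi||\phi|)}$.

*Proof.* Let $uv^\omega\models\phi$, where $v$ is a single letter for words of $K_2$. Working from the root of the formula, select a true disjunct of each disjunction and one witness time for each required subformula. For the argument of $\square\lozenge$, select a time in the periodic part. Mark the corresponding positions of $u$ and $v$, together with their last positions.

Replace each maximal unmarked stretch by any positive number of copies of the intersection of its letters. Adjacent marked times stay adjacent, and a conjunction that held throughout a stretch still does. By induction, each selected subformula still holds at its marked time.

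The resulting words form a regular subset of $K$ that contains a lower bound of the original word. This subset is directed, because lengthening a stretch gives a lower bound. It is specified by $O(|\phi|)$ letters. ∎

In the first case study of [1], regard robots 1 and 2 as a single robot, so that "robots 1 and 2 are not both at $\ell_5$" becomes a local condition. The task is then $\bigwedge_{k=1}^6\square\lozenge\xi_k\wedge(\xi_7\,\mathcal U\,\xi_8)$. Algorithm 1 solves it exactly, however large the meeting subteams and workspaces are.

### B. Case Study II: Staying on a Common Network

Let $\xi_k$ say that all robots are within range of network $k$, and let $\xi_g$ be a goal. Consider Problem 2 for the following tasks.

| Task | Class |
|---|---|
| $\phi_0=(\xi_1\vee\xi_2)\,\mathcal U\,(\xi_1\wedge\xi_2\wedge\xi_g)$ | 0 |
| $\phi_1=(\xi_1\vee\xi_2)\,\mathcal U\,\xi_g$ | 1 |
| $\phi_2=(\xi_1\vee\xi_2\vee\xi_3)\,\mathcal U\,\xi_g$ | 2 |

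Write $\mathsf 1,\mathsf 2,\mathsf 3$ for the singleton letters and $\mathsf g$ for the least letter satisfying the right side of the until. Every word of $K_2$ has a lower bound $\langle u\mathsf g\rangle\bot$ with $u$ over these singletons.

For $\phi_0$, any two such words starting with $\mathsf 1$ lie above $\langle(\mathsf 1^n\mathsf 2^n)^n\mathsf g\rangle\bot$ for large $n$, because $\mathsf g$ absorbs the excess. The case of $\mathsf 2$ is symmetric. This gives a 0-cover, although the number of network changes is unbounded.

For $\phi_1$, alternating products of the directed sets $\langle\mathsf 1^+\rangle e_1e_2$ and $\langle\mathsf 2^+\rangle e_1e_2$ give a 1-cover. For $\phi_1$ and $\phi_2$, a lower bound of $\langle u\mathsf g\rangle\bot$ in $K_2$ must encode a word that begins with a stuttering of $u\mathsf g$. Hence $u\in(\mathsf{12})^*$ and $u\in\{\mathsf{12},\mathsf{13}\}^*$, respectively, give rigid families of degrees one and two.

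For these tasks, any satisfying plan can be stopped when it first reaches the goal. The lower bounds for $\phi_1$ and $\phi_2$ therefore hold for feasibility in the problem of [1] itself, with two-state automata.

## VII. Conclusion

For positive LTL tasks over team propositions and robots that can wait for free, optimal synthesis either decomposes into independent single-robot problems or is NP-complete or PSPACE-complete. The case can be decided from the formula.

Three limitations remain. The hardness proofs use directed graphs, so undirected workspaces may admit further tractable tasks. The same is true of Problem 1 restricted to equal prefix and suffix weights, for which we have proved the upper bounds and the hardness of Section VI-B but no full classification. Finally, we give no efficient bound on computing a cover from a general formula.

## Appendix A. Proofs of Lemmas

### A. Proof of Lemma 5.1

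We first show that $\langle u\rangle\preceq\langle v\rangle$ exactly when $u$ itself is letterwise contained in a stuttering of $v$. Given such a stuttering, match each factor $e_1e_2$ with $e_1e_2$ when the position in $v$ advances, and with the current letter of $v$ otherwise.

Conversely, each letter of $u$ is matched with exactly one letter of $v$, since letters of $A$ are not below $e_1$ or $e_2$. If consecutive letters of $u$ skipped a letter of $v$, then a single factor $e_1e_2$ would be matched with $e_1e_2ae_1e_2$. This is impossible because $e_1$ and $e_2$ are incomparable.

Suppose that $\langle u\rangle\#\langle av\rangle$ lies below every route word. Each robot can then insert waits so that its labels contain $u$ along its prefix and $av$ along its closed walk. The team's trace contains $uv^\omega$ letterwise and so satisfies $\phi$. If instead $\langle u\rangle\bot$ is the lower bound, each robot follows $u$ along an initial part of its prefix and then stops. In neither case does the cost increase.

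For the converse, encode the trace of the plan itself. ∎

### B. Proof of Lemma 5.3

Assemble an automaton for $S$ from automata for its factors. A lower bound of $v$ in $S$, with a matching, is a path through triples consisting of a position of $v$, a state, and the current letter. A shortest such path has $O(|v|)$ steps. Each iteration of a starred factor reads at least one letter. ∎

### C. Proof of Lemma 5.4

For some $\rho$, the set of indices $\iota$ with $F(\iota)$ in the domain of $\rho$ is infinite if $d=1$, and is not of polynomial growth if $d=2$. Take a trim transducer for $\{(\iota,w):(F(\iota),w)\in\rho\}$.

If $d=1$, some state has a loop with nonempty input. If $d=2$, some state has two loops with distinct inputs of equal length, by (F3). Fix a path from an initial state to that state, and one from it to a final state. The outputs along these paths and loops define $F'$, and the inputs define $g$. ∎

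## Appendix B. Proof of Theorem 5.5

The two alternatives exclude each other. The upward closure of a directed subset of ${\uparrow}K$ contains at most one member of a rigid family, which settles $j=0$. For $j=1$, Lemma 5.3 covers the words of length at most $n$ by polynomially many such sets. A rigid family of degree two has exponentially many members of length at most $n$.

We prove the following by induction on $|\Gamma|$, for both values of $j$.

**Claim.** Let $\Gamma\subseteq\Sigma$ be downward closed, let $\ell,r\in\Sigma\setminus\Gamma$, and let $K\subseteq\ell\Gamma^*r$ be regular. Then $K$ has a $j$-cover or a rigid family of degree $j+1$.

The theorem follows by framing $K$ with two new letters that are incomparable with all others. These letters are matched only with themselves, so erasing them preserves covers and rigid families.

A matching can be written as a word listing its pairs of letters and its steps. All auxiliary sets and maps below are defined by MSO conditions on words or matchings, and are effectively regular or rational by (F2). Each appeal to the absence of rigid families is a test on an automaton or a recursive call. The proof is therefore also an algorithm.

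For the language $K$ under consideration, let $h$ be the morphism onto the finite ordered syntactic semigroup of ${\uparrow}K$. Thus $h(u)\le h(v)$ means that $xuz\in{\uparrow}K$ implies $xvz\in{\uparrow}K$ for all $x,z$. In particular, $u\preceq v$ implies $h(u)\le h(v)$. Values of words in ${\uparrow}K$ are called *accepted*, and they form an upward closed set.

### A. Words with a Greatest Letter at Both Ends

For a letter $s$, put $\Delta=\{a:a<s\}$. Let $C_s$ be the set of words over $\Delta\cup\{s\}$ that begin and end with $s$. A *gap* is a word of $s\Delta^+s$.

**Lemma B.1.** If the conclusion of the Claim holds for all regular sets of gaps, it holds for all regular $K\subseteq C_s$.

*Proof.* The set $M=h(C_s)$ is a monoid whose identity $h(s)$ is its greatest element. The powers of any $a\in M$ therefore decrease to an idempotent $a^\infty$. For an idempotent $f$, the set $E_f=\{c\in C_s:h(c)\ge f\}$ is directed, since $cc'$ is a common lower bound of $c$ and $c'$ in $E_f$.

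A word of $K$ is equivalent to $s$ times a product of gaps. The values of the successive partial products are nonincreasing. Isolate the fewer than $|M|$ gaps at which they drop, and write the word, up to equivalence, as $c_0w_1c_1\cdots w_kc_k$. Each $h(c_i)$ fixes the preceding value. So the product
$$h(c_0)^\infty\,h(w_1)\,h(c_1)^\infty\cdots h(w_k)\,h(c_k)^\infty$$
is accepted. Call the entries $h(w_i)$ *critical*. Apply the following operations for as long as one of them keeps the product accepted:

1. Replace a critical entry $a$ by $a^\infty$, which is no longer critical.
2. Replace a critical gap by a lower gap of strictly smaller value.

The process terminates. Let $a$ be a remaining critical entry, and let $p$ and $q$ be the products to its left and right. Then $pa^\infty q$ is not accepted, and the gap lies in
$$O=\{w\text{ a gap}:\ h(w)=a,\text{ and }h(w')=a\text{ for all gaps }w'\preceq w\text{ with }p\,h(w')\,q\text{ accepted}\}.$$
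Thus $K$ has the same upward closure as a finite union of products of sets $E_f$ and sets $O$. If every such $O$ has a $j$-cover, so does $K$.

Otherwise some $O$ has a rigid family of degree $j+1$. Let $n\ge1$ be maximal with $pa^nq$ accepted, and choose $x,z\in C_s$ with values $pa^{n-1}$ and $q$. For $w\in O$, we have $xwz\in{\uparrow}K$. It suffices to show that a common lower bound $u\in K$ of $xwz$ and $xw'z$ makes $w$ and $w'$ compatible in $O$.

Let $I$ and $I'$ be the intervals of $u$ matched with the interiors of $w$ and $w'$. All their letters lie in $\Delta$. For either interval, the prefix of $u$ through its first position is below $x$, and the suffix from its last position is below $z$.

Suppose that the intervals are disjoint, with $I$ first. All letters between them are at most $s$, so $u\preceq xww'z$. Then $pa^{n+1}q$ is accepted, a contradiction.

So they overlap, and $w''=s\,u[I\cup I']\,s$ is a gap below both $w$ and $w'$, with $u\preceq xw''z$. Hence $pa^{n-1}h(w'')q$ is accepted, and so is $p\,h(w'')\,q$. It follows that $w''\in O$. ∎

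### B. Stable Words

We now prove the Claim. The word $\ell r$ is below no word with a nonempty middle, so it can be removed and covered separately. This also settles $\Gamma=\emptyset$. Replace $K$ by ${\uparrow}K\cap\ell\Gamma^+r$, and assume that it has no rigid family of degree $j+1$.

Call a set *covered* if it lies in the upward closure of finitely many schemes contained in ${\uparrow}K$, without stars if $j=0$. We must cover $K$. In a matching between words of $K$, the frames $\ell,r$ of the lower word are matched only with the corresponding frames, because $\Gamma$ is downward closed.

Choose a maximal letter $s$ of $\Gamma$, if possible one that is not below both frames. A *token* is a position carrying $s$, called *plain*, or carrying a letter incomparable with $s$, called *foreign*. Each frame is either a foreign token or strictly above $s$. A *block* is a maximal run of tokens of one type in the sequence of tokens. A token of a lower word can be matched only with tokens of its own type and with frames above $s$.

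Call $v\in K$ *stable* if, in every matching of a word $u\in K$ to $v$, every plain token of $v$ and at least one token of each foreign block of $v$ are matched with tokens of $u$. Let $G$ be the regular set of stable words.

*Every word of $K$ has a lower bound in $G$.* Among its lower bounds in $K$, choose $v$ with the fewest plain tokens and, subject to that, the fewest foreign blocks. Suppose that a matching of $u$ to $v$ violates stability. Replace each middle position of $v$ by the factor of $u$ matched with it, unless that factor contains $s$. The result $w$ satisfies $u\preceq w\preceq v$, so $w\in K$.

If a plain token violated stability, $w$ has fewer plain tokens than $v$. Otherwise it has the same plain tokens. No stretch delimited by them acquires a first foreign token, and one stretch loses all its foreign tokens. So $w$ has fewer foreign blocks. Both cases contradict the choice of $v$.

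Call $H\subseteq G$ *open* if it contains every lower bound in $G$ of its members. Words of an open set that are compatible in $K$ are compatible in that set.

### C. Alignment of Pieces

Match $u\in K$ to a stable word $v$ that has a token. A token of $u$ matched with no token of $v$ is matched only with one frame above $s$. The same then holds for all positions between it and that end of $u$.

The remaining tokens of $u$ are therefore consecutive. Each is matched into exactly one block of $v$. This assignment is monotone, preserves types, and is onto by stability. So there is a *shift* $\delta\ge0$ such that block $i$ of $v$ corresponds to block $i+\delta$ of $u$. Shifts add when matchings between stable words are composed, because a letter lying between two tokens of one type in the order is a token of that type.

The *cut* between consecutive blocks is the token of the plain block nearest to the foreign one. *Corresponding cuts are matched.* By symmetry, suppose that the foreign block comes first, and let the cuts be $p'$ in $u$ and $p$ in $v$. The token $p'$ is matched with some $q\ge p$. By stability, $p$ is matched with a plain token $q'\ge p'$. The pairs $(p',q)$ and $(q',p)$ are comparable coordinatewise, so one of them is $(p',p)$.

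The *piece* $v^{(i)}$ is the factor between the cuts surrounding block $i$, both included. The ends of $v$ serve as boundaries for the extreme blocks. In a plain piece, replace any frame by $s$. Then:

- $v$ is equivalent to $\ell$, followed by its pieces, followed by $r$;
- plain pieces lie in $C_s$, and foreign pieces lie in $\{\ell,s\}(\Gamma\setminus\{s\})^*\{s,r\}$;
- if corresponding pieces of $u$ and $v$ agree on being first and on being last, the piece of $u$ is below that of $v$.

### D. Anchors

An open set is *anchored* if each of its words has a distinguished block, definable in MSO, such that every matching between its words makes these blocks correspond. We reduce the Claim to covering regular anchored sets.

The words of $G$ none of whose lower bounds in $G$ has a token form an open set that avoids $s$. It is covered by induction. Among words with a token, those to which every matching from $G$ has shift zero form an open set, anchored at the first block. Symmetrically, there is an open set anchored at the last block.

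Let $v\in G$ have a token and no lower bound in these two anchored sets. It has lower bounds in $G$ with arbitrarily many additional blocks on both sides. So both frames are above $s$, and by the choice of $s$ they are above all of $\Gamma$. The set of middles of words of $K$ is then closed under taking nonempty factors.

Take a trim automaton for these middles. For each strongly connected component with an edge, the framed labels of its nonempty paths form a directed subset of $K$, since any two paths extend to a common one. Let $Y$ consist of those $w\in\Gamma^+$ for which $\ell wr$ is above no word of these directed sets. If the middle of $v$ is not in $Y$, then $v$ is covered.

Let $Y_n$ be the set of words below a word of $Y^n$. The set $Y$ is closed under lowering and under adding letters of $\Gamma$ at either end. Hence:

- if $w\in Y_n$ and $\ell w'r\preceq\ell wr$ with $w'\in\Gamma^+$, then $w'\in Y_n$;
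- $Y_nY_n\subseteq Y_{n+1}$.

For large $n$, no word of $K$ has its middle in $Y_n$. Otherwise, by upward closure, some middle would lie in $Y^n$, and its run would change component in each of its $n$ factors.

If the middle of $v$ is in $Y$, pass to a lower bound in $G$ with middle in $Y_n$, where $n$ is as large as possible. Then add at least two blocks on each side. The result lies in the open set $G_n$ of words with these properties:

- the middle has a prefix in $Y_n$ ending at a cut, and a suffix in $Y_n$ starting at a cut;
- no lower bound in $K$ has its middle in $Y_{n+1}$.

Let $c^+$ be the first cut ending such a prefix, and $c^-$ the last cut starting such a suffix. Then $c^-<c^+$, since otherwise the middle would lie in $Y_{n+1}$. On passing to a lower bound, $c^+$ can only move left and $c^-$ only right, relative to the correspondence of cuts.

The number of blocks between these cuts can decrease only finitely often. So every word of $G_n$ has a lower bound for which no matching from $G$ moves either cut. Such words form a regular open set, anchored at the block preceding $c^+$.

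### E. Settled Pieces

Fix a regular anchored set $H$. Number the pieces of each word by integers, with the anchor at $0$. Matchings within $H$ preserve these indices.

Given a finite list of regular upward closed languages, the *label* of a piece records its type, whether it is first, whether it is last, and which listed languages contain it. A piece is *settled* if the piece with the same index has the same label in every lower bound in $H$. We have:

- **(S1)** For any finite set of indices, every word of $H$ has a lower bound in $H$ in which all existing pieces with these indices are settled.
- **(S2)** In a lower bound in $H$, a settled piece is replaced by a lower settled piece with the same label.

Property (S2) follows from Part C. For (S1), consider a descending chain. An index appears at most once, ceases to be first at most once, and ceases to be last at most once. Between these events, its piece only loses memberships.

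Call a piece *$\ell$-small* or *$r$-small* if all its letters are at most $\ell$ or $r$, respectively. Our first list consists of the sets $\{w:h(w)\ge m\}$ for all values $m$, and the complements of the two smallness conditions. A label thus determines the value of a piece and its smallness.

Write each word of $H$ as its sequence of pieces, annotated with their labels and with flags for being settled and for being the anchor. These sequences are accepted by a trim automaton $\mathcal B$, with $t$ states, each of whose transitions carries one annotation and a regular set of pieces. Let $O_\mu$ be the set of settled pieces with label $\mu$.

*Each $O_\mu$ has a $j$-cover.* Otherwise it has a rigid family of degree $j+1$, by induction or by Lemma B.1. For each transition carrying settled pieces with label $\mu$, fix an accepting run through it and fix all other pieces on that run. This gives a rational map from its pieces to $H$, which places the variable piece at a fixed index. By (S2), compatible images come from pieces compatible in $O_\mu$. Lemma 5.4 now gives a rigid family for $K$, a contradiction.

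If $j=0$, put $R_\mu=O_\mu$. If $j=1$, let $R_\mu$ consist of the settled pieces with label $\mu$ that are carried by transitions on cycles of $\mathcal B$.

*Each $R_\mu$ has a 0-cover.* Only $j=1$ needs proof. We show that two pieces $w,w'$ on the same such transition are compatible in $R_\mu$. There are finitely many transitions, so $R_\mu$ then has no rigid family of degree one, and induction or Lemma B.1 applies.

The cycle does not contain the anchor. By symmetry, suppose that it comes after the anchor. Fix the other pieces on the cycle. Let $U$ consist of $t$ turns using $w$, and let $V$ consist of $t$ turns using $w'$. With an access path $x$ and an exit path $z$, the sequences $x\{UU,UV\}^*Vz$ give a family of degree two. Two of its members with distinct indices are compatible in $K$.

Where their indices first differ, one member has $U$ and the other has $V$ at the same piece indices. By (S2), a common lower bound in $H$ has $t$ settled pieces with label $\mu$ below both $w$ and $w'$. A run has fewer than $t$ transitions outside cycles, so one of these pieces lies in $R_\mu$, as required.

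### F. Construction of the Cover

Add to the list the sets ${\uparrow}D$, for all $D$ in the 0-covers of the sets $R_\mu$. From now on, labels and settledness refer to the longer list. Settled pieces are also settled in the earlier sense.

Let $\nu$ be the label of a settled piece, refining the earlier label $\mu$. If $\nu$ records membership in ${\uparrow}D$ for some $D$ in the 0-cover of $R_\mu$, call $\nu$ *simple* and put $Z(\nu)={\uparrow}D$ for one such $D$. Otherwise put $Z(\nu)={\uparrow}O_\mu$.

In both cases $Z(\nu)$ contains all settled pieces with label $\nu$, and its words have values at least the value recorded by $\nu$. If $j=0$, all these labels are simple. If $j=1$, each word of $H$ has fewer than $t$ settled pieces whose labels are not simple. Extend $Z$ to sequences of labels by concatenation.

Suppose that the anchor piece of $v\in H$ is settled, and let $[a,b]$ be the maximal interval of settled indices containing $0$. Call $v$ *ripe* if all pieces before $a$ are $\ell$-small and all pieces after $b$ are $r$-small. For ripe $v$, let $\theta(v)$ be the sequence of labels on $[a,b]$, with the anchor marked, and put
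$$v^\circ=\ell\,v^{(a)}\cdots v^{(b)}\,r .$$
The frames absorb the omitted pieces, so $v\preceq v^\circ$. Comparing values gives
$$v^\circ\in\ell Z(\theta(v))r\subseteq{\uparrow}K.$$

*Every $v\in H$ lies above $u^\circ$ for some ripe $u$.* Apply (S1) to the indices of $v$ and one further index on each side, obtaining $u\preceq v$. Let $k$ be the last index of $v$. If the settled interval of $u$ does not reach the right end of $u$, it includes $k+1$. The tokens of block $k+1$ and all later positions are matched only with $r$. The omitted pieces on the right are therefore $r$-small, and deleting them preserves the matching. The left side is symmetric.

Consequently, for the regular language $T=\{\theta(v):v\text{ ripe}\}$,
$$H\subseteq{\uparrow}\bigcup_{\theta\in T}\ell Z(\theta)r\subseteq{\uparrow}K.\tag{4}$$

Call the labels of positive index the *right half* of $\theta(v)$. Call two right halves *consistent* if one extends the other by $r$-small labels only.

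Compatible ripe words have consistent right halves. Indeed, both halves are initial parts of the labels of positive index of a common lower bound in $H$. If the shorter half ends at the last piece of its word, that piece is settled and the halves are equal. Otherwise everything beyond its end is matched with letters at most $r$. The same holds on the left, reading outward from the anchor.

Splitting at the anchor, write $T$ as a finite union of products $T^-T^+$ of nonempty regular languages. No $T^+$ contains a family of degree $j+1$ with pairwise inconsistent members. Otherwise we could fix a word of $T^-$ and apply Lemma 5.4 to the inverse of $\theta$, obtaining a rigid family for $K$. The symmetric statement holds for $T^-$.

*Case $j=0$.* Take a trim deterministic automaton for $T^+$. Every cycle carries only $r$-small labels, because otherwise iterating it gives inconsistent words. No state on a cycle has two outgoing transitions, because leaving the cycle after different numbers of turns gives words none of which is a prefix of another.

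Together with the symmetric argument, this shows that $T$ is a finite union of sets $y_-^*\,x\,y_+^*$. Here $y_-$ has only $\ell$-small labels, $y_+$ has only $r$-small labels, and either may be empty.

Each $Z_{m,n}=\ell Z(y_-^m\,x\,y_+^n)r$ is directed. Each of its words has a lower bound in $Z_{m',n'}$ whenever $m'\ge m$ and $n'\ge n$: insert small pieces next to the frames. So $\bigcup_{m,n}Z_{m,n}$ is regular and directed. By (4), $H$ is covered.

*Case $j=1$.* Suppose that a trim automaton for $T^+$ has two loops at one state with distinct labels $y,y'$ of equal length. Then $T^+$ contains a family $x\{yy,yy'\}^*y'z$ in which no member is a prefix of another. This is excluded.

By (F3) and symmetry, $T$ is a finite union of sets $x_0y_1^*x_1\cdots y_k^*x_k$. Labels that are not simple occur boundedly often, so they do not occur in any $y_i$. Each $Z(y_i)$ is thus directed. For each label in an $x_i$ that is not simple, substitute the 1-cover of the corresponding $O_\mu$. Distributing unions gives finitely many schemes, and these cover $H$ by (4).

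By Parts B and D, every word of $K$ lies above a word of one of finitely many covered sets. This proves the Claim and Theorem 5.5. ∎
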